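# The Minimax Rate of Perturbed Second-Order Calibration with Selective Second Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Ciosek et al. (2026b) showed that adding bandwidth-$h$ sech noise to a higher-order predictor allows its second-order calibration error to be estimated and corrected at rate $\tilde O(1/\sqrt n)$, provided that every example is labeled twice. We determine how far this requirement can be relaxed. An auditor sees the deployed scores and receives a second label only when the score lies in a window. For every proper rectangular window, both tasks remain solvable, and their minimax rate is exactly $\Theta_h(n^{-\omega/2}/\log n)$. The exponent $\omega\in(0,1)$ is a ratio of elliptic integrals. It has order $e^{-\Delta/h}$, where $\Delta$ is the widest margin outside the window, and the sample complexity is doubly exponential in $1/h$. More generally, every window that misses an open set loses a power of $n$. We also determine what a different perturbation can achieve: every additive noise of size $h$ needs $e^{\Omega(1/h)}$ samples, and an explicit polynomial noise attains error $e^{O(1/h)}/\sqrt n$.

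## 1 Introduction

A higher-order predictor reports a probability $m$ and an epistemic variance $\sigma^2$. The variance can be trusted when the predictor is second-order calibrated (Ahdritz et al., 2025), and checking this takes two independent labels of the same example. Ciosek et al. (2026b) carry out the check without buckets or distributional assumptions. They add sech noise to the score, which makes the calibration functions analytic. This gives error $O_h(\log^{3/2}n/\sqrt n)$ for estimation and recalibration, against an $\Omega(1/\sqrt n)$ lower bound for estimation.

Their guarantee needs a second label for every example. Second opinions, however, are often requested because of the score. The clinic in their third experiment refers only patients with $0.35\le m\le0.65$, so an audit of its referrals would find second labels only in that band. Without perturbation, calibration elsewhere is unidentified. With perturbation, analyticity implies that the band determines it. Does the near-parametric guarantee extend to such records? If it does not, can a different noise restore it?

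**Contributions.** We answer both questions.

1. **Exact rate** (Proposition 1): for rectangular windows and fixed $h$, estimation and recalibration both have minimax rate $n^{-\omega/2}/\log n$.
2. **Doubly exponential sample complexity** (Corollary 2): accuracy $\varepsilon$ takes $(1/\varepsilon)^{\Theta(e^{\Delta/h})}$ examples.
3. **Arbitrary windows** (Proposition 2): leaving any open set without second labels rules out the rate $\tilde O(1/\sqrt n)$.
4. **The best additive noise** (Proposition 3): a polynomial noise restores the parametric rate with a singly exponential constant, and no additive noise avoids an exponential cost.

## 2 Setup

We use the model of Ciosek et al. (2026b). Put $L_1=1$, $L_2=\frac14$, and
$$\mathcal R=[0,L_1]\times[0,L_2],\qquad \mathcal F=\{(m,\sigma^2)\in\mathcal R:\sigma^2\le m(1-m)\}.$$
An example has an original score $S_{\rm orig}\in\mathcal F$ and a label probability $f^*\in[0,1]$, with an arbitrary joint law. Given these, the labels $Y^{(1)},Y^{(2)}\sim\mathrm{Bernoulli}(f^*)$ and the two coordinates of the deployed score $S$ are drawn independently. A coordinate with range $[0,L]$ and original value $s$ has density
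$$k_h(t\mid s)=\frac{\operatorname{sech}((t-s)/h)}{Z(s)},\qquad 0\le t\le L.$$
Throughout, $0<h\le1$, so the normalizer satisfies $ch\le Z(s)\le\pi h$. We write $\mathbf k$ for the product of the two kernels.

Let $N_j(t)=\mathbb E[(f^*)^j\,\mathbf k(t\mid S_{\rm orig})]$ for $j=0,1,2$. Then $N_0$ is the density of $S$, and the calibration functions are $\eta_j=N_j/N_0$. The reported moments are $v_1(t)=t_1$ and $v_2(t)=t_1^2+t_2$. The second-order calibration error is
$$\mathrm{CE}_2^{\rm pert}=\sum_{j=1}^2\mathbb E|\eta_j(S)-v_j(S)|=\sum_{j=1}^2\int_{\mathcal R}|N_j-v_jN_0|.$$

**Definition 1 (Audit through a window).** Fix a Borel set $W\subseteq\mathcal R$. For each of $n$ i.i.d. examples, the auditor sees $S$ and $Y^{(1)}$, and sees $Y^{(2)}$ if $S\in W$. The auditor sees neither the input nor $S_{\rm orig}$. Define
$$R_n=\inf_{\widehat{\mathrm{CE}}_2}\sup\mathbb E\big|\widehat{\mathrm{CE}}_2-\mathrm{CE}_2^{\rm pert}\big|,\qquad R_n^{\rm cal}=\inf_{\hat T}\sup\mathbb E\big[\mathrm{CE}_2(\hat T)\big].$$
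The suprema are over laws of $(S_{\rm orig},f^*)$. The map $\hat T:\mathcal R\to\mathcal F$ is fitted to the data, and $\mathrm{CE}_2(\hat T)$ is the calibration error of $\hat T(S)$ on a fresh example.

A *proper rectangle* is a window $W=I_1\times I_2\ne\mathcal R$ with $I_r=[a_r,b_r]$ and $a_r<b_r$. Its widest margin is
$$\Delta=\max_r\max\{a_r,L_r-b_r\}>0.$$
Unless stated otherwise, $W$ is a proper rectangle, and the positive constants in $c$, $C$ and $\asymp$ depend only on $W$. A subscript $h$ allows dependence on $h$.

**Goals.** We want the dependence of both risks on $n$ and on $h$. Table 1 summarizes the answers for estimation.

| Noise | Second labels | Minimax error | Samples for a small constant error |
|---|---|---|---|
| sech (Ciosek et al.) | everywhere | $\tilde\Theta_h(n^{-1/2})$ | $\mathrm{poly}(1/h)$ |
| none | in $W$ | does not vanish | infinite |
| sech | in $W$ | $\Theta_h(n^{-\omega/2}/\log n)$ | $\exp(\Theta(e^{\Delta/h}))$ |
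| best additive noise | in $W$ | $O_h(n^{-1/2})$ | $\exp(\Theta(1/h))$ |

*Table 1: The last two rows are the results of this paper.*

## 3 The Sech Perturbation, Harmonic Measure and Extrapolation

**Key insight: two segments.** Consider one coordinate, with range $[0,L]$ and window $I=[a,b]$. With $x=x(t):=e^{2t/h}$ and $p=x(s)$,
$$\operatorname{sech}\frac{t-s}{h}=\frac{2\sqrt{xp}}{x+p}.\tag{1}$$
Put $A=x(a)$, $B=x(b)$ and $M=x(L)$. After division by $\sqrt x$, a sech mixture is analytic off the segment $\Sigma_0=[-M,-1]$. It is observed on the segment $\Sigma_1=[A,B]$. The geometry of these two segments determines the rate.

### 3.1 The exponent

**Definition 2 (Window exponent).** Let $u$ be the continuous function on the Riemann sphere that equals $0$ on $\Sigma_0$, equals $1$ on $\Sigma_1$, and is harmonic elsewhere. Put $U(t)=u(x(t))$, and write $U_r$ for this function in coordinate $r$. The window exponent is
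$$\omega=\min_{r=1,2}\min\{U_r(0),U_r(L_r)\}.$$

To compute it, let $Q(x)=(x+M)(x+1)(A-x)(B-x)$ and
$$K=\int_{-1}^AQ^{-1/2},\qquad \gamma=\frac{\pi K}{\int_A^B|Q|^{-1/2}},\qquad \zeta(x)=\frac1K\int_{-1}^xQ^{-1/2}.$$
By the Schwarz–Christoffel theorem, $\zeta$ maps the upper half-plane conformally onto the rectangle $(0,1)\times(0,\pi/\gamma)$ and extends continuously to the boundary. It sends $[-1,A]$ to the bottom side, $\Sigma_1$ to the right side, the real arc from $B$ through $\infty$ to $-M$ to the top side, and $\Sigma_0$ to the left side. Hence $u=\operatorname{Re}\zeta$, extended by conjugation, and
$$U(0)=\int_{-1}^1Q^{-1/2}\Big/\int_{-1}^AQ^{-1/2}.$$
The reflection $t\mapsto L-t$ corresponds to $x\mapsto M/x$, which preserves $\Sigma_0$. So $U(L)$ is given by the same formula for the reflected window.

**Lemma 1 (Size of the harmonic measure).** Suppose $|I|\ge\mu h$. The following hold with constants depending only on $\mu>0$. First, $\gamma\le C$. Second, for $t\in[0,L]\setminus I$ and $z=\operatorname{dist}(t,I)/h$,
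$$U(t)\asymp e^{-z},\qquad 1-U(t)\asymp(1-e^{-2z})^{1/2},\qquad h|U'(t)|\asymp(e^{2z}-1)^{-1/2},$$
and $U$ increases towards $I$.

**Corollary 1.** We have $\omega\asymp e^{-\Delta/h}$ and $\omega\le1-c$. With $d_r(t)=\min\{1,t/h,(L_r-t)/h\}$,
$$U_r(t)\ge\omega(1+c\,d_r(t))\qquad\text{for all }t\in[0,L_r].$$

### 3.2 The extrapolation lemma

For an integer $l\ge0$, let $\Psi_l=\cosh(l\gamma\zeta)$. For $t'\in I$, define $\vartheta(t')\in[0,\pi]$ by $\zeta(x(t'))=1+i\vartheta(t')/\gamma$. The next lemma rebuilds the kernel at an unobserved point from its values in the window. The error is relative, and its bound is uniform in the original score.

**Lemma 2 (Extrapolation of the kernel).** For $t\in[0,L]\setminus I$ and $t'\in I$, put
$$g_l(t,t')=\frac{\sinh(l\gamma)}{\pi h\,\Psi_l(x(t))}\cdot\frac{\sin(l\vartheta(t'))}{\sinh((t'-t)/h)}.$$
Then $\Psi_l(x(t))=\pm\cosh(l\gamma U(t))$, and for every $s\in[0,L]$,
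$$\int_Ig_l(t,t')\,k_h(t'\mid s)\,dt'=(1-\mathrm{err}_l)\,k_h(t\mid s),\qquad |\mathrm{err}_l|\le2e^{-l\gamma U(t)}.$$

Appendix A proves these three statements.

## 4 The Estimator and the Recalibration Map

The weights in Lemma 2 are singular near the window. At such points we extrapolate from a smaller interval.

Fix $\mu=\frac14\min_r|I_r|$ and a small $\delta\in(0,\mu]$. Call $t\in[0,L_r]$ *far* if $\operatorname{dist}(t,I_r)\ge\delta h$, and *near* otherwise. For far $t$, put $I_r(t)=I_r$. For near $t$, let $I_r(t)$ be the interval of length $\mu h$ at distance $\delta h$ from $t$, on the side of the midpoint of $I_r$. In both cases $I_r(t)\subseteq I_r$.

Let $V_r(t)$ be the value $U(t)$ computed for the window $I_r(t)$. At near points, Lemma 1 gives $V_r(t)\ge1-C\sqrt\delta$. By Corollary 1, we can therefore fix $\delta$ and $c_1>0$, depending only on $W$, so that
$$V_r(t)\ge\omega(1+c_1d_r(t))\ \text{ for all }t,\qquad V_r(t)\ge\omega(1+c_1)\ \text{ for near }t.\tag{2}$$
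Let $\Gamma\ge1$ be the upper bound on $\gamma$ from Lemma 1, and put $\lambda=\Gamma/\omega$.

**Algorithm 1.** The input is the data and an integer depth $J\ge0$, which may depend on $t\in\mathcal R$.

1. For $r=1,2$ and $i\ge0$, let $G_{r,i}$ be the weight $g_l(t_r,\cdot)$ for the interval $I_r(t_r)$, with $l=\lceil i\lambda/\gamma\rceil$. Extend it by zero.
2. Form
$$G_t(t')=\sum_{i=1}^J\big(G_{1,i}(t_1')-G_{1,i-1}(t_1')\big)\,G_{2,J+1-i}(t_2').$$
3. Let $\hat N_0(t),\hat N_1(t),\hat N_2(t)$ be the sample means of $G_t(S)$, $G_t(S)Y^{(1)}$ and $G_t(S)Y^{(1)}Y^{(2)}$.
4. Return $\widehat{\mathrm{CE}}_2=\sum_{j=1}^2\int_{\mathcal R}|\hat N_j-v_j\hat N_0|$.

Since $G_t$ vanishes outside $W$, only observed labels are used.

For recalibration, let $\hat\eta_j$ be $\hat N_j/\hat N_0$ clipped to $[0,1]$, with $\hat\eta_j=0$ where $\hat N_0\le0$. We then apply the second-order Platt map of Ciosek et al. (2026b). That is, we clip $\hat\eta_2$ to $[\hat\eta_1^2,\hat\eta_1]$, call the result $\hat\eta_2'$, and set $\hat T=(\hat\eta_1,\hat\eta_2'-\hat\eta_1^2)$.

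## 5 Main Theoretical Result

**Proposition 1 (Minimax rate with selective second labels).** Let $W$ be a proper rectangle, and put
$$\rho_n=\frac{n^{-\omega/2}}{1+\omega\log n}.$$
For all $n\ge3$ and $0<h\le1$,
$$c\,\rho_n\ \le\ R_n,\ R_n^{\rm cal}\ \le\ \rho_n\cdot\min\{C_h,\ C\log(2+\omega\log n)\}.$$
In particular, both risks are $\Theta_h(n^{-\omega/2}/\log n)$.

Appendix B shows that the procedures of Section 4 attain the upper bound, and that $\hat\eta_j$ converges to $\eta_j$ at the same rate. Appendix C proves the lower bound. The lower bound holds even if the auditor knows the law of $(S_{\rm orig},S,Y^{(1)})$ and is told $f^*$ for every example in the window. Unlimited single labels, or more annotators inside the window, therefore do not help.

The proposition implies $cn^{-3\omega/2}\le R_n,R_n^{\rm cal}\le Cn^{-\omega/2}$. Combining this with Corollary 1 gives the sample complexity.

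**Corollary 2.** There is $\varepsilon_0=\varepsilon_0(W)>0$ such that, for $\varepsilon\le\varepsilon_0$ and $h\le1$, the least sample size $n^*$ giving risk at most $\varepsilon$ in either task satisfies
$$\log n^*\asymp e^{\Delta/h}\log(1/\varepsilon).$$

For the band $0.35\le m\le0.65$, the exponent is $\omega\approx0.0033$ at $h=1/16$ and $\omega\approx1.7\cdot10^{-10}$ at $h=1/64$. These are the bandwidths in the experiments of Ciosek et al. (2026b).

**Origin of the logarithmic factor.** In one coordinate, the error at $t$ has order $n^{-U(t)/2}$. The function $U$ is smallest at an endpoint and grows linearly from it. Only a layer of width about $h/(\omega\log n)$ contributes to the integrated error.

**Comparison with polynomial regression.** The Bernstein-ellipse argument controls a polynomial fit only inside an ellipse with foci at the ends of the window. An ellipse contained in the strip $|\operatorname{Im}t|<\pi h/2$ reaches at most $\pi h/2$ beyond the window. That argument therefore does not cover margins much wider than $h$.

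**Remark (Keeping the original score).** The lower bound relies on $S_{\rm orig}$ being unavailable. If it is recorded, replace $G_t(S)$ by the inverse-propensity weight
$$\mathbf 1\{S\in W\}\,\frac{\mathbf k(t\mid S_{\rm orig})}{\Pr(S\in W\mid S_{\rm orig})}.$$
This weight is at most $Ce^{5/(4h)}$ and makes every $\hat N_j$ unbiased, so the error is $O_h(1/\sqrt n)$. Recording the original score thus improves the rate by a power of $n$.

## 6 Lower Bounds for Other Windows and Other Perturbations

The polynomial loss occurs however small the unlabeled region is. The next result is proved in Appendix C.5.

**Proposition 2 (Every hole costs a power of $n$).** Let $W$ be any Borel window that misses a nonempty open subset of $\mathcal R$. For every $h\le1$ there is $\alpha<\frac12$ such that $R_n,R_n^{\rm cal}\ge c_hn^{-\alpha}$.

We next allow the designer to change the noise. An *additive noise of size $h$* perturbs the coordinates independently, each with a kernel $q(t-s)/Z(s)$ on $[0,L]$. Here $q$ is any probability density on $\mathbb R$ with $\int|z|q(z)\,dz\le h$ and positive normalizers $Z(s)$. The density may depend on the coordinate and on $W$. The risks now refer to the predictor with this noise.

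**Proposition 3 (The best additive noise).** Let $W$ be a proper rectangle.

(a) There are $c,h_0>0$ such that, for $h\le h_0$, every additive noise of size $h$ has $R_n\ge c$ for all $n\le e^{c/h}$.

(b) For every $h\le1$ there is an odd integer $l\le C/h$ such that
$$q(z)\propto\Big(\frac{\sin(l\arcsin z)}{z}\Big)^4\mathbf 1_{[-1,1]}(z)$$
has size $h$ and gives $R_n,R_n^{\rm cal}\le e^{C/h}/\sqrt n$.

The proof is in Appendix D. Part (a) includes heavy-tailed noises that send every score into the window with probability of order $h$. For those noises, the difficulty is that the auditor cannot tell where an observed score came from.

## 7 Related Work

**Perturbed calibration.** Higher-order calibration is due to Ahdritz et al. (2025). Ciosek et al. (2026a) introduced the sech perturbation. Ciosek et al. (2026b) proved analyticity and introduced the error functional and Platt map used here. The two perturbation papers assume fully labeled data, and our results do not change their bounds for $W=\mathcal R$.

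**Selective labels.** Lakkaraju et al. (2017) study evaluation when decisions determine which outcomes are observed. The closest statistical model is that of Eckles et al. (2020), where treatment depends on a noisy measurement of a latent variable. Their linear weights balance that variable, as ours do, and their main targets are weighted treatment effects. Lemma 2 gives closed-form weights for sech noise that reach the whole score range at the optimal rate.

**Analytic extrapolation.** Power laws for noisy analytic continuation are classical. Demanet and Townsend (2019) treat Bernstein ellipses, with pointwise bounds that are sharp up to logarithms. Grabovsky and Hovsepyan (2020) compute exponents in other geometries. Trefethen (2020) shows that the number of correct digits decays exponentially along a channel, which is the deterministic counterpart of $\omega\asymp e^{-\Delta/h}$.

In statistics, Ibragimov (2007) estimates analytic densities from the observations in a bounded region. The recent preprint *Extrapolation beyond overlap* studies minimax extrapolation of treatment effects under polynomial-approximation assumptions. These works start from a prescribed smoothness class. Our class consists of all sech mixtures of feasible scores, and we obtain the exact logarithmic factor as well as bounds uniform in the bandwidth.

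**Techniques.** The conformal map of Section 3 underlies Zolotarev's problem and low-rank approximation of Cauchy kernels (Akhiezer, 1990; Beckermann and Townsend, 2017). Lemma 2 is a formula of Carleman type (Aizenberg, 1993). Step 2 of Algorithm 1 is the combination rule of Smolyak (1963). Polyanskiy and Wu (2019) use bounded analytic functions in two-point bounds for mixtures. Proposition 3 uses Jackson's kernel and a time–bandwidth dimension count in the spirit of Landau and Pollak (1962).

## 8 Conclusion

Sech noise makes second-order calibration identifiable from second labels in any rectangular window. The exact rate is $n^{-\omega/2}/\log n$, and the sample complexity is doubly exponential in $1/h$. A better additive noise removes one exponential, and the other is unavoidable. Two questions remain: the exact exponent for nonrectangular windows, and whether the factor $\log(2+\omega\log n)$ is needed in the bound that is uniform in $h$.

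## A Proofs for Section 3

### A.1 Proof of Lemma 1 and Corollary 1

We have $M\ge e^{1/2}$ and $A/B\le e^{-2\mu}$. Hence $(x+M)(B-x)\asymp MB$ on $[-1,A]$. Since $\int_{-1}^A((x+1)(A-x))^{-1/2}dx=\pi$, it follows that
$$K\asymp(MB)^{-1/2},\qquad u'(x)\asymp\big((x+1)(A-x)\big)^{-1/2}\quad\text{on }(-1,A).$$
Integrating from either end gives
$$u(x)\asymp\sqrt{\frac{x+1}{A+1}},\qquad 1-u(x)\asymp\sqrt{\frac{A-x}{A+1}}.$$
For $0\le t<a$ we have $x\ge1$, $x/A=e^{-2z}$ and $hU'(t)=2xu'(x)$. This proves the three estimates to the left of $I$. Reflection gives them to the right.

On $[A,B]$ we have $|Q|\le4MB(x-A)(B-x)$. Therefore $\gamma\le2K\sqrt{MB}\le C$, which completes the lemma.

For the corollary, evaluate the first two estimates at the four endpoints and use $h\le1$. This gives $\omega\asymp e^{-\Delta/h}$ and $\omega\le1-c$. Outside $I_r$ we have $h|U_r'|\ge cU_r\ge c\omega$, and integrating from the endpoint of the margin gives the growth bound. Inside $I_r$ we have $U_r=1\ge\omega(1+c)$. ∎

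### A.2 Proof of Lemma 2

We use Cauchy's formula in the following form. Let $\Phi$ be holomorphic on the sphere minus a real segment $\Sigma$, real on $\mathbb R\setminus\Sigma$, and continuous on the closed upper half-plane. Then
$$\Phi(x)=\Phi(\infty)+\frac1\pi\int_\Sigma\frac{\operatorname{Im}\Phi(x'+i0)}{x'-x}\,dx',\qquad x\notin\Sigma.\tag{3}$$

The function $\Psi_l$ equals $\cosh(l\gamma u)$ on the bottom side of the rectangle and $(-1)^l\cosh(l\gamma u)$ on the top side. On the left side it is a cosine. By Schwarz reflection, it is holomorphic off $\Sigma_1$, and $|\Psi_l|\le1$ on $\Sigma_0$. On $\Sigma_1$ its imaginary part is $\sinh(l\gamma)\sin(l\vartheta)$.

Apply (3) at $x=x(t)$ and at $-p=-x(s)$, and subtract:
$$\frac{\Psi_l(x)-\Psi_l(-p)}{x+p}=\frac{\sinh(l\gamma)}{\pi}\int_A^B\frac{\sin(l\vartheta)}{(x'-x)(x'+p)}\,dx'.$$
Multiply by $2\sqrt{xp}/(Z(s)\Psi_l(x))$. Now use (1), together with
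$$dx'=\frac{2x'}h\,dt',\qquad\frac{2\sqrt{xx'}}{x'-x}=\frac1{\sinh((t'-t)/h)}.$$
This gives the identity with $\mathrm{err}_l=\Psi_l(-p)/\Psi_l(x)$. Since $-p\in\Sigma_0$, we have $|\mathrm{err}_l|\le1/\cosh(l\gamma U(t))$. ∎

## B Proof of the Upper Bound in Proposition 1

**Step 1: Reduction to the functions $N_j$.** Put
$$\mathcal E=\sum_{j=0}^2\mathbb E\int_{\mathcal R}|\hat N_j-N_j|.$$
Since $v_1+v_2\le\frac94$, the risk of $\widehat{\mathrm{CE}}_2$ is at most $\frac94\mathcal E$. Where $\hat N_0>0$,
$$N_0|\hat\eta_j-\eta_j|\le|\hat N_0-N_0|+|\hat N_j-\eta_j\hat N_0|\le2|\hat N_0-N_0|+|\hat N_j-N_j|.$$
The final bound also holds where $\hat N_0\le0$. Ciosek et al. (2026b, proof of Corollary 2) show that, for any fixed $[0,1]$-valued functions $\hat\eta_1,\hat\eta_2$,
$$\mathrm{CE}_2(\hat T)\le3\int|\hat\eta_1-\eta_1|N_0+\int|\hat\eta_2-\eta_2|N_0.$$
Hence $\mathbb E[\mathrm{CE}_2(\hat T)]\le8\mathcal E$, and it suffices to bound $\mathcal E$.

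**Step 2: Bias and size of the weights.** Fix $t$ and write $V_r=V_r(t_r)$. The degree of $G_{r,i}$ satisfies $i\lambda\le l\gamma\le i\lambda+\Gamma$. Its support is at distance at least $\delta h$ from $t_r$. By Lemma 2, the weight and its relative error $\epsilon_{r,i}$ satisfy
$$|G_{r,i}|\le Ch^{-1}e^{i\lambda(1-V_r)},\qquad|\epsilon_{r,i}|\le2e^{-i\lambda V_r}.$$
Also $G_{r,0}=0$ and $\epsilon_{r,0}=1$. By telescoping, $\int G_t(t')\mathbf k(t'\mid s)\,dt'=(1-\epsilon)\mathbf k(t\mid s)$ with
$$\epsilon=\epsilon_{1,J}+\sum_{i=1}^J(\epsilon_{1,i-1}-\epsilon_{1,i})\,\epsilon_{2,J+1-i}.$$
Put $w_J(t)=\sum_{i=0}^Je^{-\lambda(iV_1+(J-i)V_2)}$. We obtain
$$|\mathbb E\hat N_j(t)-N_j(t)|\le Cw_J(t)N_0(t),\qquad \|G_t\|_\infty\le Ch^{-2}e^{\lambda(J+1)}w_J(t).\tag{4}$$

**Step 3: The bound uniform in $h$.** Corollary 1 gives $\omega\log(1/h)\le C$. Let $J$ be the largest positive integer with $e^{\lambda(J+1)}\le h^2\sqrt n$. If there is none, then $\omega\log n\le C$, and $J=0$ gives $\mathcal E\le3\le C\rho_n$.

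Otherwise, $J\Gamma=\frac\omega2\log n+O(1)$. The standard deviation of $\hat N_j(t)$ is at most $\|G_t\|_\infty/\sqrt n$, so (4) gives
$$\mathcal E\le C\int_{\mathcal R}w_J\,(N_0+1).$$
For any subprobability density $g\le C/h$ on $[0,L_r]$, inequality (2) gives
$$\int e^{-i\lambda V_r}g\le e^{-i\Gamma}\int e^{-c_1id_r}g\le\frac{Ce^{-i\Gamma}}{1+i}.$$
Both $N_0$ and the constant $1$ are mixtures of products of such densities. Therefore
$$\mathcal E\le Ce^{-J\Gamma}\sum_{i=0}^J\frac1{(1+i)(1+J-i)}\le C\rho_n\log(2+\omega\log n).$$

**Step 4: A sharper variance bound for fixed $h$.** Put
$$V=\min\{V_1,V_2\},\qquad H=\min\{\log n,\ |V_1-V_2|^{-1}\}\ge1.$$
Now let $J=J(t)$ be the largest integer with $e^{\lambda J}\le\sqrt{nH}$. Then $J\le\log n$, and summing a geometric series gives $w_J\le2He^{-\lambda JV}$.

Expand $G_t$ into the terms $\pm G_{1,i}G_{2,i'}$ with $i,i'\ge1$ and $i+i'\in\{J,J+1\}$. Up to a common bounded factor, each term is a multiple of $\sin(l\vartheta_1)\sin(l'\vartheta_2)$. The pairs $(l,l')$ are distinct because $\lambda\ge\gamma$, so these products are orthogonal on $[0,\pi]^2$.

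We have $N_0\le C_h$. Moreover, for every interval that we use,
$$\frac{d\vartheta}{dt'}=\frac{2x'\gamma}{hK\sqrt{|Q(x')|}}\ge c_h,$$
because $\gamma/K\ge2$ and $|Q|\le4M^4$ on $[A,B]$. Changing variables and using orthogonality gives
$$\mathbb E[G_t(S)^2]\le C_he^{2\lambda J}\sum_{i=0}^Je^{-2\lambda(iV_1+(J-i)V_2)}\le C_hHe^{2\lambda J(1-V)}.$$
Combining this with the bias bound in (4),
$$\mathbb E|\hat N_j(t)-N_j(t)|\le C_hHe^{-\lambda JV}\le C_h\,n^{-V/2}H^{1-\omega/2}.\tag{5}$$

**Step 5: Integration.** The region $V\ge\omega(1+c_1/2)$ contributes at most $C_hn^{-\omega(1+c_1/2)/2}\log n\le C_h\rho_n$ to the integral of (5).

On the rest, consider the part where $V=V_1$. The other part is symmetric. Fix $t_1$. For near $t_2$, inequality (2) gives $H\le C_h$. The far points $t_2$ form at most two intervals, on which $V_2=U_2$ is monotone with $|U_2'|\ge c_h$. Thus
$$\int H^{1-\omega/2}\,dt_2\le C_h+C_h\int_{-1}^1|z|^{\omega/2-1}\,dz\le C_h.$$
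Finally, (2) gives $\int n^{-V_1/2}\,dt_1\le C_hn^{-\omega/2}/\log n$. Hence $\mathcal E\le C_h\rho_n$. ∎

## C Matching Lower Bound on the Rate

### C.1 The two-point family

Fix a law for $S_{\rm orig}$, a function $\beta:\mathcal F\to[-1,1]$, and $0<\theta\le\frac1{64}$. Define two models $P_\pm$ as follows. Given $S_{\rm orig}$, with probability $\frac12\pm4\theta\beta(S_{\rm orig})$ let $f^*$ be uniform on $\{0,1\}$. Otherwise let $f^*=\frac12$. With $\xi(t)=\mathbb E[\beta(S_{\rm orig})\mid S=t]$, the calibration functions are
$$\eta_1=\tfrac12,\qquad\eta_2=\tfrac38\pm\theta\xi.$$

**Lemma 3.** Suppose $|\xi|\le(2n)^{-1/2}$ on $W$. Then
$$R_n\ge\tfrac\theta2\,|\mathbb E[\kappa(S)\xi(S)]|,\qquad R_n^{\rm cal}\ge\tfrac\theta2\,|\mathbb E[\xi(S)]|,$$
for a function $\kappa$ with $|\kappa|\le1$ that equals $1$ where $v_2<\frac38-\theta$ and $-1$ where $v_2>\frac38+\theta$.

*Proof.* The law of $(S_{\rm orig},S,Y^{(1)})$ is the same in both models. Reveal $f^*$ whenever $S\in W$. Given $S=t\in W$, the KL divergence is that between Bernoulli laws with means $\frac12\pm4\theta\xi(t)$, which is at most $\xi(t)^2$. By Pinsker's inequality, the two samples are within total variation $\frac12$. Le Cam's two-point lemma then bounds the risk for any real parameter below by a quarter of its difference between the models.

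The difference between the calibration errors is
$$\mathbb E\Big[\big|\tfrac38+\theta\xi-v_2\big|-\big|\tfrac38-\theta\xi-v_2\big|\Big]=2\theta\,\mathbb E[\kappa\xi],$$
where $\kappa$ is a difference quotient of the absolute value. This proves the first bound.

The difference between the values of $\mathbb E[(f^*)^2]$ is $2\theta\,\mathbb E[\xi]$. By Jensen's inequality,
$$\mathrm{CE}_2(\hat T)\ge\Big|\int v_2(\hat T(t))N_0(t)\,dt-\mathbb E[(f^*)^2]\Big|.$$
The integral is an estimator, because $N_0$ is common to both models. This proves the second bound. ∎

### C.2 From analytic functions to mixtures

**Lemma 4.** Let $0\le s_1<s_2\le L$. Suppose $\Phi$ satisfies the conditions of (3) for $\Sigma=[-x(s_2),-x(s_1)]$, and $\Phi(\infty)=0$. Then, for $t\in[0,L]$,
$$e^{t/h}\Phi(x(t))=\int_{s_1}^{s_2}k_h(t\mid s)\nu(s)\,ds,\qquad|\nu(s)|\le e^{s/h}|\Phi(-x(s)+i0)|.$$

*Proof.* Substitute $x'=-x(s)$ in (3) and use (1). This gives the representation with
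$$\nu(s)=-\frac{Z(s)}{\pi h}\,e^{s/h}\operatorname{Im}\Phi(-x(s)+i0).$$
Now use $Z(s)\le\pi h$. ∎

### C.3 The hard instance

Work in a coordinate $r$ that attains the minimum in Definition 2. After reflecting this coordinate if necessary, we have $\omega=U(0)$ and $a>0$. For an integer $l\ge1$, put $\tau=l\gamma$ and
$$\psi=\frac{\cosh(\tau(1-\zeta))}{\cosh\tau}.$$
This function is real on the bottom, right and top sides of the rectangle, so it is holomorphic off $\Sigma_0$. It satisfies $|\psi|\le\min\{1,2e^{-\tau u}\}$. On $[-1,A]$ we have $\psi\ge e^{-\tau u}$. On $[B,\infty)$ its sign is $(-1)^l$.

To localize it near $t=0$, let $y=\sqrt{(x+1)/(x+M)}$. This maps the complement of $\Sigma_0$ onto the right half-plane. Put $y_0=y(1)$ and
$$\phi=\frac{1-y}{1+y}\cdot\frac{y_0^2}{(y+y_0)^2}.$$
Then $\phi(\infty)=0$. At $x=-p\in\Sigma_0$, the value $y$ is imaginary and $|y|^2/y_0^2\ge(p-1)/2$, so $|\phi|\le2/(1+p)$. For $1\le x\le M$ we have $y_0\le y\le1-c$, so $\phi\asymp y_0^2/y^2\asymp1/x$.

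Define
$$f(t)=\frac{e^{t/h}}{2h}\,\phi(x(t))\,\psi(x(t)).$$
By Lemma 4, $f(t)=\int_0^Lk_h(t\mid s)\nu(s)\,ds$ with
$$|\nu(s)|\le\frac{\operatorname{sech}(s/h)}{2h}\le k_h(s\mid0).$$

Let coordinate $r$ of $S_{\rm orig}$ have density $k_h(\cdot\mid0)$. Fix the other coordinate at $\sigma^2=0$ if $r=1$, and at $m=\frac12$ if $r=2$. All these scores are feasible. Take $\beta=\nu/k_h(\cdot\mid0)$ and $\theta=\frac1{64}$.

Let $D$ be the density of $S_r$. Original values $s\le h/4$ alone give $D(t)\ge ch^{-1}e^{-t/h}$. The function $\xi$ depends only on coordinate $r$ and equals $f/D$. Hence
$$|f(t)|\le Ch^{-1}e^{-t/h}e^{-\tau U(t)},\qquad|\xi|\le Ce^{-\tau}\ \text{ on }W.\tag{6}$$

### C.4 The gap

Let $\bar\kappa(t)=\mathbb E[\kappa(S)\mid S_r=t]$. Then $\mathbb E[\kappa\xi]=\int\bar\kappa f$ and $\mathbb E[\xi]=\int f$.

**Signs at the endpoints.** In the unreflected coordinate, we claim that $\bar\kappa\ge\frac18$ on $[0,\frac1{64}]$ and $\bar\kappa\le-\frac18$ on $[L-\frac1{64},L]$.

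For $r=1$, we have $\kappa=1$ and $\kappa=-1$ on these sets, respectively. For $r=2$, the deployed $m$ is independent of $S_2$, with a symmetric unimodal density on $[0,1]$. Each of the events $m\le\frac9{16}$ and $m\ge\frac7{16}$ therefore has probability at least $\frac9{16}$. The first forces $\kappa=1$ when $t\le\frac1{64}$. The second forces $\kappa=-1$ when $t\ge\frac14-\frac1{64}$. This proves the claim.

If the coordinate was reflected, replace $\bar\kappa$ by $-\bar\kappa$. The same inequalities then hold.

**Estimation.** Take $l$ odd, and put $\delta_0=\min\{\frac1{64},\frac a2,b-a\}$. Split $[0,L]$ into three parts.

- On $[0,\delta_0h]$, Lemma 1 gives $U(t)\le\omega(1+Ct/h)$. Thus $\bar\kappa f\ge ch^{-1}e^{-\tau\omega(1+Ct/h)}$, and this part contributes at least $ce^{-\tau\omega}/(1+\tau\omega)$.
- The set $[L-\delta_0h,L]\setminus I$ lies to the right of $I$. Both $\bar\kappa$ and $f$ are negative there, so its contribution is nonnegative.
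- Elsewhere, Corollary 1 gives $U\ge\omega(1+c)$. By (6), the contribution has absolute value at most $Ce^{-\tau\omega(1+c)}$.

So there is a constant $C_0$ such that, whenever $\tau\omega\ge C_0$,
$$\int\bar\kappa f\ge\frac{c\,e^{-\tau\omega}}{1+\tau\omega}.$$
Choose the least odd $l$ with $\tau\ge\frac12\log n+C_0/\omega$. If $C_0$ is large enough, (6) shows that Lemma 3 applies. Since $\gamma\le C$, we also have $\tau\omega\le\frac\omega2\log n+C$. Hence $R_n\ge c\rho_n$.

**Recalibration.** Take $l$ even, so that $f$ is positive on both margins. The same argument with $\bar\kappa$ replaced by $1$ gives $R_n^{\rm cal}\ge c\rho_n$. This completes the proof of Proposition 1. ∎

### C.5 Proof of Proposition 2

Constants in this proof may depend on $h$. Choose an open box $O\subset\mathcal R\setminus W$ and $0<\theta\le\frac1{64}$ such that $|v_2-\frac38|>\theta$ on $O$. Then $\kappa$ is constant on $O$, with value $\pm1$. Let $t^0$ be the center of $O$, and let $S_{\rm orig}$ be uniform on $[\frac14,\frac34]\times[0,\frac18]\subset\mathcal F$.

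In coordinate $r$, write $[s_1,s_2]$ for the corresponding side of this last rectangle, and put
$$y=\sqrt{\frac{x+x(s_1)}{x+x(s_2)}},\qquad z=\frac{y-y(x(t_r^0))}{y+y(x(t_r^0))},\qquad\Phi_r=\frac{1-y}{1+y}\Big(\frac{1-z^2}2\Big)^l.$$
Then $|\Phi_r|\le1$ and $\Phi_r(\infty)=0$. By Lemma 4, $f(t)=\prod_re^{t_r/h}\Phi_r(x(t_r))$ is a mixture whose signed mixing density is bounded uniformly in $l$. So there is $\beta$ with $|\beta|\le1$ and $\xi N_0=cf$. Also $N_0\ge c$.

On the score range, $z$ is real, smooth and strictly increasing, and it vanishes at $t_r^0$. Hence $f\ge0$, and for some $c_2>0$,
$$\int_Of\ge\frac{c\,4^{-l}}l,\qquad f\le C\,4^{-l}e^{-c_2l}\ \text{ outside }O.$$
Take $l=\lceil\log n/(2\log4+2c_2)+C\rceil$ with $C$ large. Lemma 3 applies and bounds both risks below by $c\,4^{-l}/l$. Thus any $\alpha$ strictly between $\log4/(2\log4+2c_2)$ and $\frac12$ works. ∎

## D Proof of Proposition 3

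### D.1 The lower bound

Choose a coordinate $r$ with $I=[a,b]\ne[0,L]$, and let $q$ be its noise density. In this section, put $\delta=(L-|I|)/10$.

**Step 1: A dimension count.** Let $\varphi$ be the density of a sum of $d\ge2$ independent uniform variables on $[-\delta/d,\delta/d]$. Its Fourier transform satisfies
$$|\hat\varphi(z)|\le\min\{1,(d/(\delta|z|))^d\},\qquad\|\hat\varphi\|_1\le Cd.$$
Put
$$\chi_1=\mathbf 1_{[2\delta,L-2\delta]}*\varphi,\qquad\chi_2=\mathbf 1_{[a-\delta,b+\delta]}*\varphi,\qquad\Pi_1=L-4\delta,\qquad\Pi_2=L-6\delta.$$
The function $\chi_1$ is supported in $[\delta,L-\delta]$, and its translates by multiples of $\Pi_1$ sum to one. The function $\chi_2$ equals one on $I$ and is supported in an interval of length $\Pi_2$.

For a real trigonometric polynomial $p$ of period $\Pi_1$ and degree at most $l$, put $\nu=\chi_1p$ and $G=\chi_2\cdot(q*\nu)$. The conditions
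$$\hat G(2\pi j/\Pi_2)=0\qquad\text{for }|j|<l$$
are $2l-1$ real linear equations in $2l+1$ unknowns. Choose a nonzero solution, normalized so that $\|\nu\|_1=\int_0^{\Pi_1}|p|=1$. The Fourier coefficients of $p$ then have modulus at most $1/\Pi_1$.

**Step 2: The signal is tiny in the window.** Let $z=2\pi j/\Pi_2$ with $|j|\ge l$. Every frequency $z'$ of $p$ satisfies $|z-z'|\ge(1-\Pi_2/\Pi_1)|z|$. Since $|\hat q|\le1$ and $|\hat\chi_i|\le C|\hat\varphi|$,
$$|\hat G(z)|\le C\sum_{z'}(|\hat\varphi|*|\hat\varphi|)(z-z')\le Cld\,(C_1d/|j|)^d.$$
Here $C_1$ depends only on $W$. For large $l$, take $d=\lfloor l/(eC_1)\rfloor$. Summing the Fourier series of $G$ on its supporting interval gives
$$\sup_I|q*\nu|\le\|G\|_\infty\le Cl^3e^{-d}\le Ce^{-cl}.\tag{7}$$

**Step 3: The signal survives the noise.** Bernstein's inequality in $L^1$ gives $\|\chi_1p'\|_1\le Cl$. Also $\|\chi_1'p\|_1\le2\|p\|_\infty\le Cl$. Therefore
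$$\|q*\nu-\nu\|_1\le h\|\nu'\|_1\le Chl.$$
With $l=\lfloor c_3/h\rfloor$ and $c_3$ small, we obtain $\int_0^L|q*\nu|\ge\frac12$.

**Step 4: Two models.** Let coordinate $r$ of $S_{\rm orig}$ have density $Z(s)|\nu(s)|/\bar Z$, where $\bar Z$ is the normalizing constant. Fix the other coordinate at $\sigma^2=\delta/4$ if $r=1$, and at $m=\frac12$ if $r=2$. Both coordinates are at least $\delta/4$ from the ends of their ranges. For $h\le\delta/8$, Markov's inequality therefore puts their normalizers, and hence $\bar Z$, in $[\frac12,1]$.

Under $P_0$, let the original predictor be exactly second-order calibrated. Under $P_1$, keep the conditional mean of $f^*$ and add $\frac\delta4\operatorname{sign}\nu(s)$ to its conditional variance. The new variance lies in $[0,m(1-m)]$, so it is attainable.

The two models share $N_0$ and $N_1$. Their functions $N_2$ differ by $\delta(q*\nu)(t_r)/(4\bar Z)$ times the density of the other deployed coordinate. By Jensen's inequality and Step 3,
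$$\mathrm{CE}_2^{\rm pert}(P_0)\le\sum_j\mathbb E|v_j(S)-v_j(S_{\rm orig})|\le8h,\qquad\mathrm{CE}_2^{\rm pert}(P_1)\ge\frac\delta8-8h.$$
The laws of one observation agree outside $W$. By (7), their total variation distance is at most $Ce^{-cl}$. For small $h$ and $n\le e^{c'/h}$, with $c'$ small, the two samples are thus within total variation $\frac12$. Le Cam's lemma gives $R_n\ge\frac14(\delta/8-16h)$, which proves (a).

### D.2 The polynomial noise

For odd $l$, the function $\sin(l\arcsin z)/z$ is a polynomial of degree $l-1$. Its modulus is at most $\min\{l,1/|z|\}$ on $[-1,1]$, and at least $2l/\pi$ for $|z|\le1/l$. Hence $\int|z|q(z)\,dz\le C/l$, which is at most $h$ for a suitable odd $l=O(1/h)$.

Since $|t_r-s_r|\le1$, each $N_j$ is a polynomial on $\mathcal R$ of degree at most $4l$ in each variable. Let $(p_i)$ be the tensor Legendre basis of this space, orthonormal in $L^2(W)$. In Algorithm 1, use the weight
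$$G_t(t')=\mathbf 1_W(t')\sum_ip_i(t)p_i(t').$$
Every $\hat N_j(t)$ is then unbiased. The Legendre polynomial of degree $i$ has modulus at most $(2\max\{1,|z|\})^i$ at a real point $z$, so $|G_t|\le C^l$. Thus $\mathcal E\le3C^l/\sqrt n$, and Step 1 of Appendix B proves (b). ∎
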